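# Exponentially Accurate Passive Biosensor Arrays in the Advection–Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the error in estimating the inlet concentration of a flow can decrease with the number $N$ of identical biosensors placed along it. The model is an advection–diffusion equation coupled with deterministic mass-action kinetics on the biosensors. Each biosensor is sampled $S$ times in Gaussian noise of variance $\sigma^2$. The biosensors are passive: they conserve the target, obey detailed balance and have no boundary equilibria when the target is present. For every $\lambda>1$ and every compact range of positive concentrations, a passive biosensor and a chamber are constructed for which least squares has mean square error $O(\lambda^{-N}\sigma^2/S)$, provided $S\ge C(N+\sigma^2N^2)$. The construction uses catalytic reactions of high order and widely spaced biosensors. Conversely, for every passive biosensor for which the concentration stays bounded independently of $N$, the minimax error is at least of order $\min\{1,e^{-CN}\sigma^2/S\}$, however long the experiment lasts.

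## 1. Introduction

A biosensor in a flow chamber captures target molecules that would otherwise reach the biosensors behind it. An array of $N$ identical biosensors therefore differs from $N$ repetitions of one experiment. Abolfath-Beygi and Krishnamurthy [1] observed that this interference can help. In their multi-compartment approximation, biosensor $i$ is exposed to the concentration $\alpha^{i-1}A^*$, where $A^*$ is the inlet concentration and $\alpha<1$. For an ion channel biosensor they found that the variance falls faster than $1/N$ up to a threshold, which is $N=4$ in their example. For long arrays their variance formula levels off.

This paper asks how large the effect can be in the underlying partial differential equation (PDE), when the surface chemistry is free apart from thermodynamic constraints. The main results are as follows:

1. The gain is at most exponential. Theorem 3.1 bounds the sensitivity of every response by $e^{CN}$, uniformly in time, for any passive biosensor under which the concentration stays bounded independently of $N$. This gives a lower bound for all estimators.
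2. An exponential gain is possible. Theorem 4.1 provides one passive biosensor and one chamber geometry, independent of $N$, for which least squares has mean square error $O(\lambda^{-N}\sigma^2/S)$ throughout a prescribed range of concentrations. At a fixed noise level, time $O(N)$ and $O(N^2)$ samples per biosensor suffice. Hence no polynomial bound on the advantage of an array holds for all passive biosensors.
3. The mechanism is explicit. Each biosensor reads a phase from the depletion caused by its predecessor, multiplies it by a large integer, and writes the result into its own uptake as it saturates. The analysis is carried out in the two-dimensional PDE, uniformly in $N$.

Depletion along arrays of reacting zones has been analyzed asymptotically by Edwards [2] and by Zumbrum and Edwards [3], with a view to measuring rate constants. Travelling sorption fronts are studied in [4], and reading a concentration from the position of a binding front is an old idea in immunochromatography [5]. The information used here is carried instead by the changing shape of the front. A separate literature, from Berg and Purcell [6] to recent work on assemblies of absorbing cells [7], treats the limits set by molecular counting noise. That noise is absent from the model of [1] and from the present one. To my knowledge, neither an exponential gain nor an exponential limit has been proved before for passive arrays.

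Several ingredients are borrowed. Encoding a real number by an expanding map is the principle of pipelined analog-to-digital converters and of the analog codes in [8, 9]. Mass-action kinetics can be programmed [10, 11]. Entropy methods for reversible kinetics come from [12, 13], and invariant cones are standard in hyperbolic dynamics. The difficulty here is that each biosensor relaxes to equilibrium and can communicate only by binding and releasing the quantity being measured.

The model is described in Sec. 2. The lower bound is stated in Sec. 3 and the upper bound in Sec. 4. Sec. 5 constructs the biosensor.

## 2. PDE model for the array

The chamber is $\Omega=(0,l)\times(0,h)$, with coordinates $(y,z)$ and length $l=(N+1)(L+d)$. Biosensor $i$ occupies $\Gamma_i=[i(L+d),\,i(L+d)+L]\times\{0\}$, and $\Gamma=\bigcup_{i=1}^N\Gamma_i$. A subscript $i$ denotes restriction to $\Gamma_i$, and a bar over such a quantity denotes its average on $\Gamma_i$.

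**Fluid flow dynamics:** With $v(z)=4\bar v(z/h)(1-z/h)$, the concentration satisfies
$$
A_t=\gamma\Delta A-v(z)A_y,\qquad A|_{t=0}=0,\qquad A|_{y=0}=A^*. \tag{2.1}
$$
On $\Gamma$ it is coupled to the vector $\mathbf u(t,y)$ of surface concentrations by
$$
\gamma A_z=R(A,\mathbf u),\qquad \mathbf u_t=G(\mathbf u,A),\qquad \mathbf u|_{t=0}=\mathbf u_0\ge0. \tag{2.2}
$$
The normal derivative vanishes on the rest of the boundary. This is the model of [1], except that all kinetics run from $t=0$ instead of being switched on at prescribed arrival times.

**Chemical dynamics:** There are finitely many reversible reactions. Reaction $r$ converts $a_r\in\{0,1\}$ target molecules and a surface complex $\nu_r$ into a surface complex $\nu_r'$. With positive rate constants,
$$
R_r=k_r^+A^{a_r}\mathbf u^{\nu_r}-k_r^-\mathbf u^{\nu_r'},\qquad R=\sum_ra_rR_r,\qquad G=\sum_r(\nu_r'-\nu_r)R_r .
$$
Let $\mathcal S$ be the span of the vectors $\nu_r'-\nu_r$, and let $\mathcal P$ be the nonnegative part of $\mathbf u_0+\mathcal S$.

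**Measurement equation:** For a $C^1$ transducer $F$ and deterministic times $t^{i,k}$, the data are
$$
m_i^k=g_i(A^*,t^{i,k})+\xi_i^k,\qquad g_i(A^*,t)=F(\bar{\mathbf u}_i(t)),\qquad 1\le i\le N,\quad 1\le k\le S.
$$
The $\xi_i^k$ are independent $\mathcal N(0,\sigma^2)$ variables.

**Aim:** The unknown $A^*$ lies in a fixed interval $I=[A_-,A_+]$ with $0<A_-<A_+$. The quantity of interest is
$$
\mathcal R_{N,S}=\inf_{\hat A}\sup_{A^*\in I}\mathbb E(\hat A-A^*)^2 .
$$
Throughout the paper, a dot denotes $\partial/\partial A^*$.

## 3. Lower bound for passive biosensors

The following assumptions are used:

1. There are vectors $\boldsymbol\mu>0$ and $\boldsymbol\ell\ge0$ such that $\boldsymbol\mu\cdot(\nu_r'-\nu_r)=0$ and $\boldsymbol\ell\cdot(\nu_r'-\nu_r)=a_r$ for all $r$.
2. For every $A>0$ there is exactly one point $\mathbf u^e(A)\in\mathcal P$ at which all $R_r$ vanish, and its entries are positive.
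3. The concentration $A$ is bounded by a constant independent of $N$, $t$ and $A^*\in I$.

A biosensor satisfying (1) and (2) is called *passive*. Assumption (1) expresses conservation of the surface material and of the target, and it makes $\mathcal P$ compact. Assumption (2) is detailed balance without boundary equilibria. Assumption (3) takes the place of the hypothesis in [1] that the concentration rises monotonically towards $A^*$.

Solutions are understood as weak solutions that are bounded on bounded time intervals. Picard iteration in $L^\infty$ gives existence, uniqueness and smooth dependence on the data. Mass-action kinetics preserves nonnegativity, and the solution is global because $\mathcal P$ is compact and $R$ is bounded below.

**Theorem 3.1.** *Under assumptions (1)–(3) there is a constant $C$, independent of $N$, such that*
$$
|\dot g_i(A^*,t)|\le e^{CN}\qquad\text{for all } i\le N,\ t\ge0,\ A^*\in I. \tag{3.1}
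$$
*Consequently, for every choice of sampling times,*
$$
\mathcal R_{N,S}\ge\frac1{16}\min\Big\{|I|^2,\ \frac{\sigma^2e^{-2CN}}{NS}\Big\}.
$$

*Proof.* See Appendix A. ∎

## 4. Exponential accuracy of the least squares estimator

Let $\hat A$ be a measurable minimizer over $A\in I$ of $\sum_{i,k}(m_i^k-g_i(A,t^{i,k}))^2$. The next theorem is the main result.

**Theorem 4.1.** *Fix $I$ and $\lambda>1$. There exist parameters $h,L,d,\gamma,\bar v$, a biosensor with eight surface species satisfying (1)–(3), a linear transducer, and constants $T,C$ with the following property. For all $N\ge1$, $\sigma>0$ and $S\ge C(N+\sigma^2N^2)$, the sampling times $t^{i,k}=kTN/S$ give*
$$
\sup_{A^*\in I}\mathbb E(\hat A-A^*)^2\le C\lambda^{-N}\frac{\sigma^2}{S}.
$$

*Proof.* The biosensor is constructed in Sec. 5, and the proof is completed in Appendix E. ∎

**Corollary 4.2.** *In the setting of Theorem 4.1, $\mathcal R_{N,S}$ lies between $e^{-C'N}\sigma^2/S$ and $C\lambda^{-N}\sigma^2/S$. If the same $N$ biosensors are placed in separate one-sensor chambers, the minimax error is at least $c\,\sigma^2/(NS)$. The positive constants $c,C'$ do not depend on $N,S,\sigma$.*

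The first statement combines the two theorems. The second is Theorem 3.1 for one biosensor with $NS$ samples. The exponential gain is thus due to the interference between the biosensors.

## 5. Case-study: A phase-multiplying biosensor

The construction has three parameters, chosen in this order: a small $\eta\le0.01$, a large integer $\Lambda\ge2\lambda$, and a small $\epsilon$. The following conventions apply here and in Appendices B–D.

- No constant depends on $\epsilon$, $N$, the index of a biosensor, or $A^*\in I$.
- Constants $C$ and $O(\cdot)$ may depend on $\eta$ and $\Lambda$.
- Constants $C_0$ and $O_0(\cdot)$ may depend on $\eta$, but **not on $\Lambda$**.
- A term $o_\eta(1)$ has a bound independent of $\Lambda$ that tends to zero with $\eta$.

### 5.1. Dynamics of the flow and the biosensor

**Chamber:** Take $\gamma=1$, $L+d=1$, $h=L=\epsilon^2$ and $\bar v=3/(2\epsilon)$. The mean velocity is then $1/\epsilon$.

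**Chemical dynamics:** The species are free and bound sites $\mathsf b,\mathsf w$, and three switches with states $\mathsf c_k,\mathsf d_k$ for $k=0,1,2$. Each pair has total density $1/\epsilon$. Let $u$ be the fraction of bound sites and $p_k$ the fraction of switch $k$ in state $\mathsf d_k$. Initially $u=p_k=0$. The response is $g_i=\bar u_i$. The kinetics are
$$
\epsilon A_z=u_t=J:=M(u,\mathbf p)\,[A(1-u)-\epsilon u],\qquad \partial_tp_k=P_k(u)(1-2p_k). \tag{5.1}
$$
Here $M$ and $P_k$ are polynomials with nonnegative coefficients in the fractions $u,1-u,p_k,1-p_k$. They will satisfy $M>0$ on $[0,1]^4$, $P_k>0$ on $(0,1)$, and $P_k(0)=0$.

Each monomial represents a catalytic complex $\mathsf E$ in a reaction
$$
\mathsf a+\mathsf b+\mathsf E\rightleftharpoons\mathsf w+\mathsf E\qquad\text{or}\qquad \mathsf c_k+\mathsf E\rightleftharpoons\mathsf d_k+\mathsf E,
$$
where $\mathsf a$ is the target. So (5.1) is a mass-action system satisfying (1). For $A>0$, all rates vanish exactly when $u=A/(A+\epsilon)$ and $p_k=1/2$, which gives (2).

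Put $u^*=A^*/(A^*+\epsilon)$, $D=A^*-A$ and $q=u^*-u$. Then
$$
J=M[(A^*+\epsilon)q-(1-u)D]=M[(A+\epsilon)q-(1-u^*)D]. \tag{5.2}
$$
By the first form, $(D,q)$ solves a cooperative linear system with bounded coefficients. Testing with the negative parts gives $D,q\ge0$. Thus $0\le A\le A^*$, and (3) holds.

**Writing a phase:** Let $r_0=10^{-3}$ and $(c_0,c_1,c_2)=(0.3,0.35,0.4)$. For $k=1,2$, choose smooth functions $0\le\chi_k\le1$ that equal $1$ for $|u-2c_k|\le0.03$ and vanish for $|u-2c_k|\ge0.04$. Choose a smooth $\varsigma:[0,\infty)\to[0,1]$ with $\varsigma(s)=s$ near $0$, $s/2\le\varsigma(s)\le2s$ on $[0,1]$, and $\varsigma=1$ on $[1,\infty)$. Define
$$
\kappa(u,\psi)=\varsigma\Big(\frac{1-u}{\eta}\Big)+2r_0\big[\chi_1(u)(2+\cos\psi)+\chi_2(u)\sin\psi\big].
$$
Let $U(W,\psi)$ solve $U_W=\kappa(U,\psi)$ with $U(0,\psi)=0$. Since $|\kappa-1|\le0.006$ for $u\le1-\eta$,
$$
U=W\ \text{ for } W\le0.66,\qquad 1-U\le\eta e^{-1/(25\eta)}\ \text{ for } W\ge1.09, \tag{5.3}
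$$
and
$$
1+U_W=2\rho_k(\psi)\ \text{ for } |W-2c_k|\le0.01,\qquad \boldsymbol\rho(\psi)=\big(1,\ 1+r_0(2+\cos\psi),\ 1+r_0\sin\psi\big). \tag{5.4}
$$
For $W\le0.81$, the function $U$ does not depend on $\eta$.

**Reading a phase:** Choose smooth functions $\phi_k\ge0$ of integral $1$, supported in $|u-c_k|\le0.005$. The switches act as timers:
$$
\tau_k:=-\tfrac12\log(1-2p_k)=\int_0^tP_k(u)\,ds .
$$
For $\boldsymbol\tau=(\tau_0,\tau_1,\tau_2)$, define
$$
\zeta=\Big(\frac{\tau_1}{\tau_0}-1-2r_0\Big)+\mathrm i\Big(\frac{\tau_2}{\tau_0}-1\Big),\qquad \Theta(\boldsymbol\tau)=\arg\zeta+\frac2{\tau_0}\pmod{2\pi}.
$$
The map $\Theta$ is smooth near the compact set $\mathcal G=\{1/A_+\le\tau_0\le8/A_-,\ r_0/2\le|\zeta|\le3r_0\}$. It satisfies
$$
\Theta\Big(\frac2{A^*}(1,1,1)\Big)=\pi+A^*,\qquad \Theta\Big(\frac4{A^*}\boldsymbol\rho(\psi)\Big)=\psi+\frac{A^*}2, \tag{5.5}
$$
and both arguments lie in the interior of $\mathcal G$.

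**Choice of the polynomials:** Fix a smooth cutoff $0\le\chi(\mathbf p)\le1$ that equals $1$ near $\{\boldsymbol\tau\in\mathcal G\}$ and is compactly supported where $\Theta$ is smooth. Set
$$
\kappa^0(u,\mathbf p)=\chi(\mathbf p)\,\kappa(u,\Lambda\Theta(\boldsymbol\tau))+(1-\chi(\mathbf p))\,\kappa(u,0).
$$
Then $|\partial_u\kappa^0|\le C_0$, and $\kappa^0$ is independent of $\mathbf p$ for $u\notin[0.66,0.84]$. The function $\kappa^0/(1-u)$ is smooth and positive on $[0,1]^4$.

The tensor-product Bernstein polynomials of a smooth function on a cube converge to it in $C^1$. Take $M$ and $P_k$ to be Bernstein polynomials of $\kappa^0/(1-u)$ and $\phi_k$, with $C^1$ error at most $\epsilon$. They have the properties required after (5.1), and $|P_k(u)-\phi_k(u)|\le\epsilon u$.

### 5.2. Motion of the binding front

In this chamber, transport reduces to a recursion between neighbouring biosensors.

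**Proposition 5.1.** *Let $Z$ be a bounded weak solution of $\Delta Z-vZ_y=b$, with constant inlet value $\bar Z_0$, with $\epsilon Z_z=f$ on $\Gamma$, and with zero normal derivative elsewhere. Suppose that $|b|,|f|\le B\theta^y$ for some $\theta\in[1/2,2]$, and put $\bar f_{N+1}=0$. For small $\epsilon$, for $1\le j\le N+1$ and for $j-1\le y\le\min\{j+L,l\}$,*
$$
Z(y,z)=\bar Z_{j-1}-e^{-(j-y)_+/\epsilon}\bar f_j+O(\epsilon B\theta^j).
$$

*Proof.* See Appendix B. ∎

For the exposure $W=\int_0^tA\,ds$ one has $b=A$ and $f=u$. Hence, for all $t$,
$$
W_j=\bar W_{j-1}-\bar u_j+O(\epsilon),\qquad \bar W_0=A^*t. \tag{5.6}
$$

Let $t_0=0$, and let $t_n$ be the first time at which $\bar u_n=0.55$. The interval $[t_n,t_{n+1}]$ is called *stage $n$*. During this stage, biosensor $n$ writes and biosensor $n+1$ reads. With $\boldsymbol\phi=(\phi_0,\phi_1,\phi_2)$, define
$$
\hat{\boldsymbol\tau}_n=\int_0^{t_n}\boldsymbol\phi(g_n(A^*,t))\,dt,\qquad \vartheta_n=\Theta(\hat{\boldsymbol\tau}_n). \tag{5.7}
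$$
These depend only on the noiseless response of biosensor $n$. Its actual timers are denoted by $\boldsymbol\tau_n(t,y)$. Put $T_1=1/(4A_+)$, $T_2=2/A_-$ and $\delta=5\eta e^{-1/(25\eta)}$.

**Proposition 5.2.** *For small $\eta$, any $\Lambda$, and sufficiently small $\epsilon$, the following hold for $0\le n<N$.*

(i) *$T_1\le t_{n+1}-t_n\le T_2$.*

(ii) *During stage $n$, $u_{n+1}\le0.56$, $u_j\le0.28$ for $j>n+1$, and $q_j\le\delta2^{j-n}$ for $j<n$. At time $t_{n+1}$, $q_j\le\delta2^{j-n-2}$ for $j\le n$.*

(iii) *$\hat{\boldsymbol\tau}_{n+1}\in\mathcal G$, $\boldsymbol\tau_{n+1}(t_n)=O(\epsilon)$, and $\boldsymbol\tau_{n+1}(t_{n+1})=\hat{\boldsymbol\tau}_{n+1}+O(\epsilon)$.*

(iv) *In stage $0$, $u_1=A^*t/2+O(\epsilon)$, and $\hat{\boldsymbol\tau}_1=(2/A^*)(1,1,1)+O(\epsilon)$. For $n\ge1$, put $\psi=\Lambda\vartheta_n$. There is a function $A_{\rm in}(t)=A^*+o_\eta(1)$ such that the solution $X(t)$ of*
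$$
X+U(X,\psi)=1.1+\int_{t_n}^tA_{\rm in}\,ds \tag{5.8}
$$
*satisfies, throughout stage $n$,*
$$
(W_n,\ u_n,\ u_{n+1},\ \boldsymbol\tau_n)=(X,\ U(X,\psi),\ X/2,\ \hat{\boldsymbol\tau}_n)+O(\epsilon).
$$
*Moreover, $\hat{\boldsymbol\tau}_{n+1}=(4/A^*)\boldsymbol\rho(\psi)+o_\eta(1)$.*

*Proof.* See Appendix C. ∎

### 5.3. Sensitivity of the responses

By (5.5) and Proposition 5.2, $\vartheta_{n+1}=\Lambda\vartheta_n+A^*/2+o_\eta(1)$ modulo $2\pi$. The error term depends on the whole history of the flow, so its derivative needs a separate estimate.

**Proposition 5.3.** *For small $\eta$, large $\Lambda$ and small $\epsilon$, each $\vartheta_n$ has a $C^1$ real lift on $I$, and*
$$
\tfrac12\le\dot\vartheta_1\le2,\qquad \tfrac12\Lambda\,\dot\vartheta_n\le\dot\vartheta_{n+1}\le2\Lambda\,\dot\vartheta_n\quad(1\le n<N).
$$
*There is also a constant $C_1\ge1$, independent of $\epsilon$ and $N$, such that $|\dot g_n|+|\partial_t\dot g_n|\le C_1\dot\vartheta_n$ for $n\le N$ and $t\le t_n$.*

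*Proof.* See Appendix D. ∎

The example identifies a limit of the model and is not a design for a device. Its reactions have high order, and it relies on exactly known, noiseless kinetics. Nothing is claimed about an exponential gain for the ion channel biosensor of [1]. The bases of the two exponentials in Corollary 4.2 are not shown to agree.

## Appendix A. Proof of Theorem 3.1

**The equilibrium:** By (1), the positive solutions of the equations $R_r=0$ are given by $\log\mathbf u=\log\mathbf u^e(1)+\boldsymbol\ell\log A+\xi$ with $\xi\in\mathcal S^\perp$. The projection of $\mathbf u$ onto $\mathcal S^\perp$ has a positive definite derivative in $\xi$. Hence $\mathbf u^e$ is smooth.

Write $\mathbf u^*=\mathbf u^e(A^*)$. The differential of $R_r$ at $(A^*,\mathbf u^*)$ is $\omega_r\Xi_r$, where $\omega_r>0$ and
$$
\Xi_r(\tilde A,\tilde{\mathbf u})=a_r\tilde A/A^*-(\nu_r'-\nu_r)\cdot(\tilde{\mathbf u}/\mathbf u^*).
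$$
Division of vectors is componentwise. If $\tilde{\mathbf u}\in\mathcal S$ and every $\Xi_r(0,\tilde{\mathbf u})$ vanishes, then $\tilde{\mathbf u}\cdot(\tilde{\mathbf u}/\mathbf u^*)=0$, so $\tilde{\mathbf u}=0$. Together with (2), (3) and compactness, this gives
$$
|\mathbf u-\mathbf u^*|^2\le C\sum_rR_r(A^*,\mathbf u)^2\le C\sum_rR_r(A,\mathbf u)^2+C(A-A^*)^2 . \tag{A.1}
$$

**Relaxation in time $O(N)$:** Let $\mathcal H(x|x^*)=x\log(x/x^*)-x+x^*$, summed over components for vectors. On the bounded ranges considered here, it is comparable to $|x-x^*|^2$. Detailed balance gives
$$
\partial_t\mathcal H(\mathbf u|\mathbf u^*)=R\log(A/A^*)-\mathcal D,\qquad \mathcal D=\sum_rR_r\log\frac{k_r^+A^{a_r}\mathbf u^{\nu_r}}{k_r^-\mathbf u^{\nu_r'}}\ge c\sum_rR_r^2. \tag{A.2}
$$
To justify the logarithms, start from $A=s$ and $\mathbf u=(1-s)\mathbf u_0+s\mathbf u^*$, and let $s\downarrow0$ in the resulting estimates. On any bounded time interval these solutions are positive and converge uniformly to the given one.

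Define
$$
H(t)=\int_\Omega e^{-\beta y}\mathcal H(A|A^*)+\int_\Gamma e^{-\beta y}\mathcal H(\mathbf u|\mathbf u^*).
$$
Test (2.1) with $e^{-\beta y}\log(A/A^*)$. The term on $\Gamma$ cancels the first term in (A.2), and the outlet term is nonpositive. Young's inequality and $A\log^2(A/A^*)\le C(A-A^*)^2$ give
$$
H'\le\int_\Omega e^{-\beta y}\big[-c|\nabla A|^2+(C\beta^2-c\beta v)(A-A^*)^2\big]-\int_\Gamma e^{-\beta y}\mathcal D .
$$
On each cross-section, $\int Z^2dz\le C\int(vZ^2+Z_z^2)\,dz$. For a small $\beta$ independent of $N$, the first integral is therefore at most $-c\int e^{-\beta y}[|\nabla A|^2+(A-A^*)^2]$. The trace inequality and (A.1) yield $H'\le-cH$. Thus $\|A-A^*\|_{L^2(\Omega)}\le e^{CN-ct}$.

A bounded solution with bounded Neumann data is locally Hölder continuous up to the boundary for $t\ge1$, with a bound depending only on the local data [14]. Interpolation gives $\sup_\Gamma|A-A^*|\le e^{CN-ct}$, with new constants. Once $A\ge A^*/2$ on $\Gamma$, (A.1) and (A.2) imply, at each point of $\Gamma$,
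$$
\partial_t\mathcal H(\mathbf u|\mathbf u^*)\le-c\,\mathcal H(\mathbf u|\mathbf u^*)+C|A-A^*|.
$$
So $\varrho(t)=\sup_\Gamma(|A-A^*|+|\mathbf u-\mathbf u^*|)$ satisfies
$$
\varrho(t)\le C\min\{1,e^{CN-ct}\},\qquad \int_0^\infty\varrho\,dt\le CN. \tag{A.3}
$$

**The linearized equation:** Put $\tilde A=\dot A-1$ and $\tilde{\mathbf u}=\dot{\mathbf u}-\dot{\mathbf u}^*$. Then $\tilde A$ vanishes at the inlet. Since $R_r(A^*,\mathbf u^*)=0$ for all $A^*$,
$$
\dot R_r=\omega_r\Xi_r(\tilde A,\tilde{\mathbf u})+O\big(\varrho\,(1+|\tilde A|+|\tilde{\mathbf u}|)\big).
$$
The energy $Q=\int_\Omega\tilde A^2/A^*+\int_\Gamma\tilde{\mathbf u}\cdot(\tilde{\mathbf u}/\mathbf u^*)$ has $Q(0)\le CN$, and
$$
\tfrac12Q'\le-\frac{\gamma}{A^*}\int_\Omega|\nabla\tilde A|^2-\int_\Gamma\sum_r\dot R_r\,\Xi_r\le C\varrho\,(Q+N).
$$
The last step absorbs the trace of $\tilde A$ using the gradient term. By (A.3), $Q\le e^{CN}$ for all $t$, which proves (3.1).

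**The risk:** Choose two points of $I$ at distance $\Delta=\min\{|I|,\sigma e^{-CN}/\sqrt{NS}\}$. Their mean data vectors are at distance at most $\sigma$, so their laws have total variation distance at most $1/2$. At one of the two points, any estimator errs by at least $\Delta/2$ with probability at least $1/4$. This is Le Cam's two-point argument, and it gives $\mathcal R_{N,S}\ge\Delta^2/16$. ∎

## Appendix B. Proof of Proposition 5.1

Let $\langle\cdot\rangle$ be the average in $z$, and extend $f$ by zero. Put
$$
Z^\circ=\langle Z\rangle,\qquad Z^\perp=Z-Z^\circ,\qquad \varrho=\epsilon\langle vZ^\perp\rangle,\qquad B_\perp=\sup\theta^{-y}|Z^\perp|.
$$
The normalized flux $Y=Z^\circ+\varrho-\epsilon Z^\circ_y$ satisfies
$$
Y'=-\epsilon\langle b\rangle-\epsilon^{-2}f. \tag{B.1}
$$
Hence $H=Y-Z^\circ$ solves $H-\epsilon H'=\varrho+\epsilon^2\langle b\rangle+f/\epsilon$ with $H(l)=\varrho(l)$. That is,
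$$
H(y)=e^{(y-l)/\epsilon}\varrho(l)+\frac1\epsilon\int_y^le^{(y-y')/\epsilon}\big(\varrho+\epsilon^2\langle b\rangle+f/\epsilon\big)\,dy'. \tag{B.2}
$$
Each biosensor has length $\epsilon^2$. Therefore $\epsilon|Z_y^\circ|=|\varrho-H|\le C(B+B_\perp)\theta^y$.

Let $\mathcal K$ be the Green function of $-\Delta$ on $\Omega$, with a Dirichlet condition at the inlet and Neumann conditions elsewhere, after removing the mode that is constant in $z$. It is obtained by reflections from the strip kernel
$$
\sum_{k\ge1}\frac1{\pi k}e^{-\pi k|y-y'|/h}\cos\frac{\pi kz}h\cos\frac{\pi kz'}h .
$$
This kernel has a logarithmic singularity and decays exponentially on the scale $h$. With the weight $2^{|y-y'|}$, the integrals of $|\mathcal K|$ over $\Omega$ and $\partial\Omega$ are thus $O(h^2)$ and $O(h)$. The weighted integral of $|\partial_{y'}\mathcal K|$ over $\Omega$ is $O(h)$.

Apply $\mathcal K$ to $\Delta Z=b+vZ_y^\circ+\partial_y(vZ^\perp)$, including the boundary flux $f/\epsilon$. Integrate the last term by parts, keeping the outlet term. This gives
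$$
B_\perp\le C\big[h^2B+h^2\epsilon^{-2}(B+B_\perp)+h\epsilon^{-1}(B+B_\perp)\big]\le C\epsilon(B+B_\perp).
$$
So $B_\perp\le C\epsilon B$.

Now use (B.1) and (B.2), with errors $O(\epsilon B\theta^j)$. On $\Gamma_j$ they give $Z^\circ=Y(j+L)$. In the gap before $\Gamma_j$ they give $Z^\circ=Y(j-1+L)-e^{(y-j)/\epsilon}\bar f_j$. They also give $Y(j+L)=Y(j-1+L)-\bar f_j$ and $Y(0)=\bar Z_0$. The assertion follows. ∎

## Appendix C. Proof of Proposition 5.2

**Comparison functions:** The following comparison principle follows by testing with $Z_+$. Suppose that $Z_t\le\Delta Z-vZ_y$, and that $Z\le0$ initially and at the inlet. Suppose also that $Z_z\ge0$ on $\Gamma\cap\{Z>0\}$, and that the normal derivative vanishes off $\Gamma$ and the inlet. Then $Z\le0$.

Let $\Phi$ solve the problem of Proposition 5.1 with $b=0$ and $f_j=\frac12(2/3)^j$. Choose its additive constant so that $\bar\Phi_N=(2/3)^N$. Summing the recursion from the outlet gives $\Phi_j=(2/3)^j(1+O(\epsilon))$. Hence
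$$
\Phi\asymp(2/3)^y\ \text{ in }\Omega,\qquad \epsilon\Phi_z\le0.6\,\Phi\ \text{ on }\Gamma.
$$
Let $\Psi$ have inlet value $2$, with $f_j=-2^j$ and $b=-5(\log2)2^y/T_1$. Summing from the inlet gives $2^y/2\le\Psi\le5\cdot2^y$. Thus both $\Psi$ and $2^{-t/T_1}\Psi$ are supersolutions of the PDE in (2.1).

**The induction:** Assume the proposition for all stages before $n$. Let $t^\sharp\le t_n+T_2$ be the largest time such that, on $[t_n,t^\sharp]$,
$$
\bar u_{n+1}\le0.55,\qquad u_j\le0.6\ \ (j>n),\qquad q_j\le\delta2^{j-n}\ \ (j<n). \tag{C.1}
$$
These inequalities are strict at $t_n$. Let $k(s)$ be the stage containing $s$, with $k=n$ on $[t_n,t^\sharp]$. For $s\le t\le t^\sharp$,
$$
(k(t)-k(s)-1)T_1\le t-s\le(k(t)-k(s)+1)T_2. \tag{C.2}
$$

**Ahead of the front:** Fix $t\le t^\sharp$. For $s\le t$, consider the supersolution
$$
A^\sharp(s)=C(3/2)^{k(t)-(t-s)/T_2}\Phi.
$$
By (C.2), a fixed large $C$ makes $A^\sharp\ge A^*$ at the inlet and on the biosensors $j\le k(s)$.

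Put $K=\sup_{[0,t]\times\Omega}A/A^\sharp$ and $K'=\max\{1,K/2\}$. Since $u_t\le2A$, integration gives $u\le CK'A^\sharp$. On the biosensors $j>k(s)$ one has $\kappa^0=1$. There $Z=A-K'A^\sharp$ satisfies
$$
\epsilon Z_z\ge0.9A-(0.6+O(\epsilon))K'A^\sharp\ge0.9Z.
$$
On the other biosensors, $Z\le0$. Comparison gives $K\le K'$, and therefore $K\le1$. Consequently,
$$
u_j(t)\le C(2/3)^{j-k(t)},\qquad \int_0^{t^\sharp}u_j\,dt\le C\quad(j>n). \tag{C.3}
$$

For $j>n$, (5.1) reads $\partial_tu_j=(1+O(\epsilon))A+O(\epsilon)u_j$ on $[0,t^\sharp]$. By (C.3) and (5.6),
$$
u_j=W_j+O(\epsilon)=\tfrac12\bar W_{j-1}+O(\epsilon)\qquad(j>n). \tag{C.4}
$$
In particular, $u_j=\bar u_j+O(\epsilon)$ and $u_{j+1}=\bar u_j/2+O(\epsilon)$. This gives the bounds $0.56$ and $0.28$ in (ii), and it improves the second inequality in (C.1).

**Behind the front:** By (5.2), (C.1) and the induction hypothesis, $J_j(s)\le C2^{j-k(s)}$ for every $j$. Compare $D(s)$ with $C2^{-k(t)+(t-s)/T_1}\Psi$, using (C.2). The result is $D(t)\le C2^{y-k(t)}$. In particular, $|J_j|\le C2^{j-n}$ on $[t_n,t^\sharp]$ for every $j$.

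For $j<n$ one has $u_j\ge1-\eta$, so $1/(3\eta)\le M\le3/\eta$. The second form of (5.2) then gives
$$
|J_j|\le\big(3A_+\delta/\eta+O(\epsilon)\big)2^{j-n}\qquad(j<n).
$$
Thus $A_{\rm in}:=A^*-\sum_{j<n}\bar J_j$ equals $A^*+o_\eta(1)$.

Apply Proposition 5.1 to $\int_{t_n}^tD\,ds$, with $\theta=2$ and $B=C2^{-n}$, and sum over the biosensors. The errors form a geometric series, so
$$
W_j(t)-W_j(t_n)=\int_{t_n}^t\Big(A^*-\sum_{i\le j}\bar J_i\Big)ds+O(\epsilon)\qquad(j<n). \tag{C.5}
$$
Also, $\partial_tq_j\le-Aq_j/(3\eta)+O(\epsilon2^{j-n})$ by (5.2). Hence
$$
q_j(t)\le\Big[\frac\delta2\,e^{-A_-(t-t_n)/(4\eta)}+O(\epsilon)\Big]2^{j-n}\qquad(j<n). \tag{C.6}
$$
This improves the third inequality in (C.1).

**At the front:** If $n=0$, (C.4) gives $u_1=A^*t/2+O(\epsilon)$. Thus $t^\sharp=t_1=1.1/A^*+O(\epsilon)$, and the formula for $\hat{\boldsymbol\tau}_1$ follows by substitution.

Let $n\ge1$. At time $t_n$, (C.4) for the previous stage gives $(u_n,W_n,\bar W_{n-1})=(0.55,0.55,1.1)+O(\epsilon)$. Since $u_t\ge-C\epsilon$, the occupancy $u_n$ stays above $0.54$ on $[t_n,t^\sharp]$. There $P_k=O(\epsilon)$, so $\boldsymbol\tau_n=\hat{\boldsymbol\tau}_n+O(\epsilon)$. It follows that
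$$
\partial_tu_n=\kappa(u_n,\psi)A+O(\epsilon),
$$
and Gronwall's inequality gives $u_n=U(W_n,\psi)+O(\epsilon)$.

Insert this and (C.5) into (5.6). For $n=1$, use $\bar W_0=A^*t$ in place of (C.5). The result is $W_n=X+O(\epsilon)$, and then $u_{n+1}=X/2+O(\epsilon)$ by (C.4). Moreover,
$$
X(t_n)=0.55,\qquad X'=\frac{A_{\rm in}}{1+U_W}\in[A^*/3,\,2A^*].
$$
So $\bar u_{n+1}$ reaches $0.55$ after a time strictly between $T_1$ and $T_2$. The other two inequalities in (C.1) have been improved, so $t_{n+1}\le t^\sharp$. This proves (i).

At $t_{n+1}$ one has $X=1.1+O(\epsilon)$, so $q_n\le\delta/4$ by (5.3). For $j<n$, the last bound in (ii) follows from (C.6) when $\eta$ is small.

By (5.4), component $k$ of $\hat{\boldsymbol\tau}_{n+1}$ is
$$
\int\phi_k(X/2)\,\frac{1+U_W}{A_{\rm in}}\,dX+O(\epsilon)=\frac4{A^*}\rho_k(\psi)+o_\eta(1).
$$
This completes (iv) and shows that $\hat{\boldsymbol\tau}_{n+1}\in\mathcal G$.

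Finally, for every $n\ge0$, (C.3) and $|P_k-\phi_k|\le\epsilon u$ give
$$
\boldsymbol\tau_{n+1}(t)=\int_0^t\boldsymbol\phi(u_{n+1})\,ds+O(\epsilon)\qquad(t\le t_{n+1}).
$$
The integrand vanishes before $t_n$, by (ii). After $t_n$, $u_{n+1}=\bar u_{n+1}+O(\epsilon)$. This proves (iii).

The constants do not grow during the induction. Those in (C.3)–(C.6) use only the explicit bounds (i), (ii) and (C.1). Those in (iii) use only (C.3) and (C.4), and those in (iv) use only these estimates and (iii). ∎

## Appendix D. Proof of Proposition 5.3

The upper limit in (5.7) can be replaced by any $t\le t_n$ at which $g_n\ge0.5$. Indeed, such a time lies in stage $n-1$, and $u_t\ge-C\epsilon$. Locally in $A^*$, one fixed time therefore serves. Hence $\vartheta_n$ is $C^1$, and (5.7) can be differentiated under the integral.

Fix a stage $n$ and write $x_j=(u_j,\mathbf p_j)$. With $\|\cdot\|$ the supremum over a biosensor, define
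$$
\mathcal E(t)=\sup_{s\le t}\max\Big\{2^n,\ \max_j2^{n-j}\|\dot x_j(s)\|\Big\},\qquad E_n=\mathcal E(t_n).
$$
Thus $E_0=1$ and $E_{n+1}=2\mathcal E(t_{n+1})$. Put $s_0=0$, and for $n\ge1$ put
$$
s_n(y)=\nabla\Theta(\hat{\boldsymbol\tau}_n)\cdot\dot{\boldsymbol\tau}_n(t_n,y).
$$
Then $\|s_n\|\le C_0E_n$. The proof shows that, within one stage, only $s_n$ is amplified by a factor that depends on $\Lambda$.

**Linearized kinetics:** One has $\epsilon\dot A_z=M(1-u)\dot A+O(|\dot x|)$ on $\Gamma$, and $\dot A=1$ at the inlet. Comparing $\pm\dot A$ with $C2^{-n}\mathcal E(t)\Psi$ gives, on $[0,t]$,
$$
|\dot A|\le C2^{y-n}\mathcal E(t),\qquad |\partial_t\dot x_j|\le C2^{j-n}\mathcal E(t). \tag{D.1}
$$
Set $\kappa_j=\kappa^0(x_j)$ and $\omega_j=A\,\nabla\kappa^0(x_j)\cdot\dot x_j$. Then
$$
\partial_t\dot u_j=\kappa_j\dot A+\omega_j+O(\epsilon2^{j-n}\mathcal E),\qquad |\partial_t\dot{\mathbf p}_j|\le C_0|\dot x_j|. \tag{D.2}
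$$
During stage $n$, Proposition 5.2(ii) gives $|\omega_j|\le C_0|\dot x_j|$ for $j<n$, and $\kappa_j=1$, $\omega_j=0$ for $j>n$. On biosensor $n$, $\partial_t\dot{\boldsymbol\tau}_n=O(\epsilon\mathcal E)$. Hence
$$
\omega_n=A\big[\kappa_u(u_n,\psi)\dot u_n+\kappa_\psi(u_n,\psi)\Lambda s_n\big]+O(\epsilon\mathcal E). \tag{D.3}
$$

**Linearized transport:** Let $b_j$ be the average of $\dot A$ on $\Gamma_j$, with $b_0=1$. For functions attached to biosensor $j$, write $f\simeq f'$ if the integral of $f-f'$ over every subinterval of $[t_n,t]$ is $O(\epsilon2^{j-n}\mathcal E(t))$, uniformly in $y$. By integration by parts, multiplying by a function that is Lipschitz in time changes this bound by at most a constant times its Lipschitz norm.

Apply Proposition 5.1, with $\theta=2$, to time integrals of $\dot A$. By (D.1),
$$
\dot A|_{\Gamma_j}\simeq b_j\simeq b_{j-1}-\partial_t\dot g_j. \tag{D.4}
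$$
Each $\kappa_j$ is Lipschitz in time. So (D.2) gives $(1+\bar\kappa_j)b_j\simeq b_{j-1}-\bar\omega_j$. Iteration yields
$$
b_j\simeq\pi_{1j}-\sum_{i\le j}\pi_{ij}\bar\omega_i,\qquad \pi_{ij}=\prod_{k=i}^j(1+\bar\kappa_k)^{-1}\in(0,1].
$$
The errors are summable because $\pi_{ij}$ has Lipschitz norm $O(j-i+1)$ and $\sum_{i\le j}(j-i+1)2^i\le4\cdot2^j$.

Put $V_j(t)=\int_{t_n}^tb_j\,ds$. It follows that
$$
|V_j(t)|+\|\dot u_j(t)-\dot u_j(t_n)\|\le C_0\int_{t_n}^t\Big(1+\sum_{i\le j}\|\omega_i\|\Big)ds+O(\epsilon2^{j-n}\mathcal E(t)).
$$
Multiply by $2^{n-j}$, use (D.2) and (D.3), and absorb the error term. Gronwall's inequality gives
$$
E_{n+1}\le C_0(E_n+\Lambda\|s_n\|). \tag{D.5}
$$
In particular, $\mathcal E=O(E_n)$ throughout the stage. For small $\epsilon$, every error $O(\epsilon\mathcal E)$ is therefore $O_0(E_n)$.

For $n\ge1$, repeat the Gronwall argument using only the indices $j<n$. The term $\Lambda s_n$ does not occur, so $V_{n-1}=O_0(E_n)$. Now (D.4), together with $\kappa_{n+1}=1$ and $\omega_{n+1}=0$, gives
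$$
V_n+\dot g_n=O_0(E_n),\qquad \dot u_{n+1}=\tfrac12V_n+O_0(E_n). \tag{D.6}
$$

**Transmission of the phase:** Let $n\ge1$. By (D.2), (D.3) and Proposition 5.2(iv),
$$
\partial_t\dot u_n=\kappa\dot A+A(\kappa_u\dot u_n+\kappa_\psi\Lambda s_n)+O(\epsilon E_n),
$$
where $\kappa$ and its derivatives are evaluated at $(U(W_n,\psi),\psi)$. Without the error term, this equation has the exact solution
$$
U_W(W_n,\psi)\int_{t_n}^t\dot A\,ds+U_\psi(W_n,\psi)\,\Lambda s_n,
$$
which vanishes at $t_n$ by (5.3). Since $|\kappa_u|\le C_0$, it differs from $\dot u_n$ by $O_0(E_n)$. Averaging over $\Gamma_n$ gives
$$
\dot g_n=U_W(X,\psi)V_n+U_\psi(X,\psi)\Lambda\bar s_n+O_0(E_n).
$$
Combining this with (D.6),
$$
\dot u_{n+1}=-\frac{U_\psi(X,\psi)}{2(1+U_W(X,\psi))}\,\Lambda\bar s_n+O_0(E_n).
$$

By Proposition 5.2(iii), $\dot{\boldsymbol\tau}_{n+1}(t_n)=O_0(E_n)$. Hence the $A^*$-derivative of $\hat{\boldsymbol\tau}_{n+1}$, and also $\dot{\boldsymbol\tau}_{n+1}(t_{n+1},y)$ for every $y$, equal $\Lambda\bar s_n\boldsymbol\beta+O_0(E_n)$, where
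$$
\beta_k=-\frac12\int\phi_k'(X/2)\,U_\psi\frac{dX}{A_{\rm in}}
=\frac1{A^*}\int\phi_k(X/2)\,U_{W\psi}\,dX+o_\eta(1)=\frac4{A^*}\rho_k'(\psi)+o_\eta(1).
$$
The last equality uses (5.4). Differentiating the second identity in (5.5) with respect to $\psi$ shows that $\mu_n:=\nabla\Theta(\hat{\boldsymbol\tau}_{n+1})\cdot\boldsymbol\beta$ equals $1+o_\eta(1)$. Fix $\eta$ so small that $0.8\le\mu_n\le1.2$. Then
$$
|\dot\vartheta_{n+1}-\mu_n\Lambda\bar s_n|+\|s_{n+1}-\mu_n\Lambda\bar s_n\|\le C_0E_n. \tag{D.7}
$$

**An invariant cone:** Fix one $C_0\ge1$ valid in (D.5) and (D.7), and take $\Lambda\ge80C_0^2$. The claim is that
$$
\|s_n-\dot\vartheta_n\|\le0.1\,\dot\vartheta_n,\qquad E_n\le4C_0\dot\vartheta_n\qquad(1\le n\le N). \tag{D.8}
$$

In stage $0$, (D.5) gives $E_1\le C_0$. Also $2b_1\simeq1$, so $\dot u_1=t/2+O(\epsilon)$. The first identity in (5.5) then gives $s_1=1+O(\epsilon)$ and $\dot\vartheta_1=1+O(\epsilon)$. This proves (D.8) for $n=1$.

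If (D.8) holds for $n$, then $C_0E_n\le0.05\Lambda\dot\vartheta_n$. By (D.7),
$$
\tfrac12\Lambda\dot\vartheta_n\le\dot\vartheta_{n+1}\le2\Lambda\dot\vartheta_n,\qquad \|s_{n+1}-\dot\vartheta_{n+1}\|\le0.05\Lambda\dot\vartheta_n\le0.1\,\dot\vartheta_{n+1}.
$$
By (D.5), $E_{n+1}\le2C_0\Lambda\dot\vartheta_n\le4C_0\dot\vartheta_{n+1}$. The induction is complete. The last assertion of the proposition follows from (D.8) and from (D.1) at $t=t_n$, whose proof also applies when $n=N$. ∎

## Appendix E. Proof of Theorem 4.1

Take $T=T_2$, so that $t_N\le TN$. Let $\mathbf g(A)\in\mathbb R^{NS}$ be the vector of mean measurements when the inlet concentration is $A$.

**Separation of the responses:** For $S\ge CN$, the claim is that
$$
|\mathbf g(A)-\mathbf g(A')|^2\ge c\,\frac SN\min\{1,\lambda^{2N}|A-A'|^2\}\qquad(A,A'\in I). \tag{E.1}
$$
Let $A<A'$, and put $\Delta_n=\vartheta_n(A')-\vartheta_n(A)$ and $\Delta_*=0.01/C_1$.

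Suppose first that $\Delta_n\le\Delta_*$. Let $t^\flat$ be the infimum of $t_n$ over inlet concentrations in $[A,A']$. By Proposition 5.3, all the corresponding responses $g_n$ are within $0.01$ of each other on $[0,t^\flat]$. By compactness, one of them equals $0.55$ at $t^\flat$. So $t^\flat$ can serve as the upper limit in (5.7) for both $A$ and $A'$.

Each of the two integrands is supported in one stage, and $e^{\mathrm i\Theta}$ is Lipschitz on $\mathcal G$. Since $\Delta_n<\pi$,
$$
\Delta_n\le C\sup_{t\le t^\flat}|g_n(A,t)-g_n(A',t)|.
$$
By Proposition 5.3, this difference of responses has Lipschitz constant at most $C_1\Delta_n$ on $[0,t^\flat]$. It is therefore at least $c\Delta_n$ in absolute value on an interval of length $c$. That interval contains at least $cS/N$ sampling times, so
$$
|\mathbf g(A)-\mathbf g(A')|^2\ge c(S/N)\Delta_n^2 .
$$

If $\Delta_1\le\Delta_*$, apply this to the largest $n\le N$ with $\Delta_n\le\Delta_*$. Either $n<N$ and $\Delta_n\ge\Delta_*/(2\Lambda)$, or $n=N$ and $\Delta_N\ge\frac12\lambda^{N-1}|A-A'|$. Both cases give (E.1).

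If $\Delta_1>\Delta_*$, then $|A-A'|\ge\Delta_*/2$. In that case (E.1) follows from $g_1=A^*t/2+O(\epsilon)$ on $[T_1/2,T_1]$, because $\Delta_*$ does not depend on $\epsilon$. From now on $\epsilon$ is fixed, and constants may depend on it.

**Least squares:** Put $\varrho=|\mathbf g(\hat A)-\mathbf g(A^*)|$. With $\boldsymbol\xi$ the noise vector, minimality gives
$$
\varrho^2\le2\langle\boldsymbol\xi,\mathbf g(\hat A)-\mathbf g(A^*)\rangle .
$$
For $x>0$, (E.1) confines the set $\{A:|\mathbf g(A)-\mathbf g(A^*)|\le2x\}$ to an interval of length $Cx\sqrt{N/S}$. Theorem 3.1 gives $|\dot{\mathbf g}|\le\sqrt{NS}\,e^{CN}$. The set can therefore be covered by $e^{CN}$ intervals, each containing a point $A_0$ of the set and each having an image of arc length at most $x$.

On one such interval, $\langle\boldsymbol\xi,\mathbf g(A)-\mathbf g(A^*)\rangle$ is at most
$$
|\langle\boldsymbol\xi,\mathbf g(A_0)-\mathbf g(A^*)\rangle|+\int|\langle\boldsymbol\xi,\dot{\mathbf g}\rangle|\,dA .
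$$
By Minkowski's inequality, this variable has $L^p$ norm at most $3\sigma x\sqrt p$ for every $p\ge1$. It thus exceeds $x^2/2$ with probability at most $2e^{-cx^2/\sigma^2}$. A union bound controls $\mathbb P(x\le\varrho\le2x)$, and summing over dyadic ranges gives
$$
\mathbb P(\varrho\ge x)\le e^{CN-cx^2/\sigma^2},\qquad \mathbb E\varrho^2\le CN\sigma^2 .
$$

When $\varrho^2<cS/N$, (E.1) gives $|\hat A-A^*|^2\le CN\lambda^{-2N}\varrho^2/S$. Therefore
$$
\mathbb E(\hat A-A^*)^2\le CN^2\lambda^{-2N}\frac{\sigma^2}S+|I|^2\exp\Big(CN-\frac{cS}{N\sigma^2}\Big).
$$
If $S\ge C'\sigma^2N^2$ with $C'$ large, the second term is at most $CN\lambda^{-2N}\sigma^2/S$. Since $N^2\lambda^{-N}$ is bounded, the theorem follows. ∎
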